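\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\title{The Price of Robustness in Adaptive Therapy:\\ Sharp Asymptotics under Frequent Noisy Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what an adaptive therapy policy must give up to be safe against shifts in tumor growth when the tumor burden is measured with error. Our results are asymptotic as the time $h$ between visits tends to zero. The errors are independent with a known log-concave density, and the growth rates may shift within a band of known width $\rho$. Progression during a treatment break must have probability at most $e^{-\Lambda}$, where $\Lambda\to\infty$ is at most polylogarithmic in $1/h$, and $\Lambda\gg\log(1/h)$ unless the errors are uniform. For smooth models with any number of cell types, we identify the smallest margin below the progression threshold at which a controllable tumor can be safely contained. One explicit policy, which uses no model and no training, attains this margin with the sharp constant. For regular models with a sensitive and a resistant type, we obtain the exact leading term of the lost progression-free time. It has order $\sqrt h$ for uniform errors and $(h\Lambda)^{1/3}$ for Gaussian errors, even if the patient is known. In the abiraterone model of Zhang et al., a single policy attains this optimum for all patients in a compact set of regular patients whose containment phases have length bounded below.
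\end{abstract}

\section{Introduction}\label{sec:intro}

Adaptive therapy delays drug resistance by preserving the sensitive cells that compete with resistant ones \cite{gatenby}. In a pilot trial for metastatic prostate cancer, abiraterone was paused and resumed according to prostate-specific antigen (PSA), and progression came much later than in a cohort treated continuously \cite{zhang}. The mathematical basis of the approach is the theory of containment \cite{martin,hansen,viossat,alvarez}: under broad conditions, resistance grows most slowly when the tumor is held at the largest tolerable burden. This theory takes the burden as known. A clinician, however, sees a noisy biomarker of a tumor whose growth rates are unknown and may change. The tumor must therefore be held some distance below the threshold, and this margin costs progression-free time.

Xie et al.\ \cite{xie} recently cast this problem as a robust contextual Markov decision process whose hidden context is the patient. In simulations, they found that errors in PSA erode much of the benefit of a learned policy, that robustness to shifts in the dynamics costs little, and that policies transfer between patient populations. Their theorems bound the number of training patients for the problem without an adversary. Browning et al.\ \cite{browning} study parameter and measurement uncertainty by Bayesian simulation, and Gallagher et al.\ \cite{gallagher} derive patient-specific thresholds that allow for regrowth between visits. In control theory, measurement-robust barrier functions give sufficient conditions for safety \cite{dean}. To our knowledge, it has remained unknown how well the best robust treatment policy can do, which policy that is, and how much it must know about the patient.

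We answer these questions for frequent monitoring. The cost comes from the interaction of the two uncertainties. With exact measurements, a change in growth is seen at the next visit, and with known dynamics no measurement is needed. When both are uncertain, a recent acceleration can hide in the noise. A safe policy must then leave room for every acceleration that the data have not yet refuted.

Our analysis draws on several existing ideas. Starting a one-sided likelihood ratio test at every time goes back to sequential change detection \cite{lorden}, and our lower bound uses a change of measure in the manner of \cite{lai}. The exponents $1/3$ and $1/2$ are familiar from confidence bands for monotone functions \cite{dumbgen} and regression with one-sided errors \cite{jirak}. For uniform errors, our confidence bound is a set-membership recursion \cite{bertsekas}. Comparing schedules as functions of the resistant population is due to Alvarez and Viossat \cite{alvarez}. What is new here is the sharp solution of the closed-loop problem, in which the policy steers the signal it estimates and does not know the dynamics. We obtain three results. All of them assume independent log-concave errors and a vanishing risk level as in Assumption~\ref{ass:risk}.

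First, we construct a policy that needs neither a model nor training patients, and is safe for every smooth model under every shift within a given band (Theorem~\ref{thm:safe}). While a controllable tumor is being contained, the nominal margin of this policy agrees to leading order with an explicit functional of the measurement errors. No safe policy that contains the tumor can keep a smaller margin under the same errors, even if it is designed for the patient (Theorem~\ref{thm:margin}). Both results allow any number of cell types.

Second, for regular patients with a sensitive and a resistant type, we determine the price of robustness in progression-free time, including its constant (Theorem~\ref{thm:price}). Our policy attains it after adding one patient-specific number, the time of a final switch to continuous treatment.

Finally, in the abiraterone model used in \cite{xie}, this switching time can be learned from the patient's own dosing record at negligible cost. One policy is then asymptotically optimal for every patient in a compact set of regular patients with containment phases of length bounded below (Theorem~\ref{thm:zero}). In this setting, training patients cannot improve the leading term of the loss.

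Section~\ref{sec:formulation} introduces the problem and the policy, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:formulation}

We describe the patients and the safety requirement in Section~\ref{sec:model}, define the candidate for the optimal margin in Section~\ref{sec:margin}, and construct the policy in Section~\ref{sec:policy}.

\subsection{Adaptive Therapy with Shifts and Measurement Errors}\label{sec:model}

A patient, or context, $c$ consists of initial cell numbers $x(0)\in(0,\infty)^d$ and $C^2$ growth rates $g(\cdot,a):[0,\infty)^d\to\RR^d$. The action $a=1$ denotes treatment and $a=0$ a break. The tumor evolves as
\begin{equation}\label{eq:ode}
\dot x_i(\tau)=x_i(\tau)\big(g_i(x(\tau),a(\tau))+w_i(\tau)\big),\qquad i=1,\ldots,d.
\end{equation}
A \emph{shift} is a measurable process $w$ such that all values $w_i(\tau)$ lie in one interval of length $\rho>0$ containing zero. It may depend on the patient, the past, and the current action. The policy knows $\rho$ but not the interval. The \emph{nominal model} is $w=0$.

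Let $B=\sum_ix_i$ and $z=\log(B/B(0))$. Then
\begin{equation}\label{eq:z}
\dot z=f_a(x)+\bar w,\qquad f_a(x):=\sum_i\frac{x_i}{B}\,g_i(x,a),\qquad \bar w:=\sum_i\frac{x_i}{B}\,w_i.
\end{equation}
Progression occurs when $z$ first reaches a threshold $\theta>0$, for instance $\log1.2$. We write $\bar B=e^\theta B(0)$ and call $\Delta=\theta-z$ the \emph{margin}. The progression-free time $G$ is the time of progression, truncated at a horizon $T$. Since larger burdens are irrelevant, we cut off $g$ smoothly outside $\{B\le2\bar B\}$ and let the process continue after progression.

Visits take place at the times $kh$. At visit $k$, the policy observes
\[
y_k=z_k+\delta_k,\qquad z_k:=z(kh),
\]
and chooses the action $a_k$ for the next interval. It may use the whole history and may randomize. The errors $\delta_k$ are independent with a known log-concave density $p$, which we take to be positive exactly on an open interval $I$. Uniform, Gaussian, logistic, and Laplace errors are examples. Following \cite{gallagher}, we call progression \emph{premature} if it occurs by time $T$ in an interval $(kh,(k+1)h]$ with $a_k=0$.

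\begin{definition}
A policy is \emph{robust} for the patient $c$ if, under every shift, the probability of premature progression is at most $e^{-\Lambda}$. The class of such policies is $\Pi_\Lambda(c)$.
\end{definition}

A policy in $\Pi_\Lambda(c)$ may depend on $c$. All limits are taken as $h\to0$, and we write $\ell=\log(1/h)$. Constants $C$ may depend on the patient and the other fixed data, but not on $h$, the policy, or the shift.

\begin{assumption}\label{ass:risk}
We have $\Lambda\to\infty$ and $\Lambda\le\ell^{C}$. In addition, either $p$ is uniform or $\Lambda/\ell\to\infty$.
\end{assumption}

This setting differs from that of \cite{xie} in three ways. Progression is recorded in continuous time. The safety requirement replaces their forced-treatment rule, although our lower bounds also cover robust policies that obey that rule. Lastly, the ambiguity set is a band of growth rates. It contains their mixtures of kernels once $\rho$ covers the spread of the generating kernels, but our lower bounds use the full band.

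\subsection{The Margin Imposed by the Errors}\label{sec:margin}

Suppose that the growth rate increases by $\rho$ at visit $j$. With the errors extended to all integer indices, the evidence that nominal data provide against this possibility by visit $l$ is
\[
L_{j,l}(\rho):=\sum_{i=j+1}^{l}\psi\big(\delta_i,\rho h(i-j)\big),\qquad
\psi(\delta,t):=\log\frac{p(\delta)}{p(\delta-t)}\in(-\infty,\infty].
\]
We call the block $(j,l]$ \emph{conclusive} if $L_{j,l}(\rho)\ge\Lambda$. Let $n_k$ be the smallest $n$ such that $(k-n,k]$ contains a conclusive block. Thus $\rho hn_k$ is, up to one step, the largest excess in $z_k$ that has not been refuted. For $v>0$, we define
\begin{equation}\label{eq:D}
M:=\rho h\,\EE[n_0],\qquad D_k(v):=h\sup_{i\ge0}\,(\rho n_{k-i}-vi),\qquad m(v):=\EE[D_0(v)].
\end{equation}
The supremum appears because a tumor that regrows at rate $v$ cannot use up a margin at once when new evidence arrives. None of these quantities depends on the policy.

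\begin{proposition}\label{prop:m}
Suppose Assumption~\ref{ass:risk} holds. For $v>0$ and $\chi=\sqrt{1+v/\rho}$, we have
\[
C^{-1}\sqrt h\le M\le C(h\Lambda)^{1/3},\qquad M\le m(v)\le\frac{\chi+1}{\chi-1}\,M.
\]
If $p$ is uniform on $[-\varepsilon,\varepsilon]$, then $M$ and $m(v)$ do not depend on $\Lambda$, and $M\sim\sqrt{\pi\varepsilon\rho h}$. If $p$ is Gaussian with variance $\sigma^2$, then $m(v)\sim M\sim(6\sigma^2\rho h\Lambda)^{1/3}$.
\end{proposition}

The proof is given in Appendix~\ref{app:two}.

\subsection{A Policy without a Model}\label{sec:policy}

The policy $\pi_h$ maintains an upper confidence bound $U_k$ for $z_k$, and allows a break only when this bound is below the threshold. Set $\hat\Lambda=\Lambda+2\ell$. Set $\hat\rho=\rho$ for uniform errors and $\hat\rho=\rho\hat\Lambda/\Lambda$ otherwise, so that $\hat\rho\to\rho$.

\paragraph{Bounds on the growth rates.} Let $\nu=\lceil h^{-0.7}\rceil$. A \emph{run} of the action $a$ is a stretch $a_i=\cdots=a_{i+2\nu-1}=a$, and its slope is
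\begin{equation}\label{eq:slope}
\frac1{\nu^2h}\sum_{r=1}^{\nu}(y_{i+\nu+r}-y_{i+r}).
\end{equation}
If the latest run of $a$ completed by visit $k$ began after time $kh-3h^{0.04}$, we set $b_k(a)=\min\{\ell,\ \text{slope}+\rho+1/\ell\}$. Otherwise, $b_k(a)=\ell$. Let $A_k=h\sum_{i<k}b_i(a_i)$.

\paragraph{Bound on the burden.} For $t>0$, let $\varphi_t(y)=\log(p(y+t)/p(y))$ on $I$, with the value $+\infty$ to the left of $I$ and $-\infty$ to the right. This function is nonincreasing by log-concavity. With the convention that a sum containing $+\infty$ equals $+\infty$, we set
\[
\xi_{j,l}=\inf\Big\{\xi:\sum_{i=j+1}^l\varphi_{\hat\rho h(i-j)}(y_i-A_i-\xi)\ge\hat\Lambda\Big\},\qquad
U_k=A_k+\min\Big\{0,\ \min_{0\le j<l\le k}\xi_{j,l}\Big\}.
\]
For errors uniform on $[-\varepsilon,\varepsilon]$, this reduces to $U_0=0$ and $U_k=\min\{U_{k-1}+hb_{k-1}(a_{k-1}),\ y_k+\varepsilon\}$.

\paragraph{Treatment rule.} The policy treats whenever $U_k+\ell h\ge\theta$. Let $\tau_0$ be the time of the first dose. Starting at $\tau_0$, the visits are divided into cycles of $\lceil h^{-0.96}\rceil$ visits, and treatment is also \emph{scheduled} at the first $\lceil h^{-0.71}\rceil$ visits of each cycle. At all other visits, the policy takes a break.

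\medskip
The scheduled doses and the regrowth that follows them supply fresh runs of both actions. The policy uses only $h$, $p$, $\rho$, $\Lambda$, and $\theta$.

\section{Main Results}\label{sec:results}

We show that $\pi_h$ is robust in Section~\ref{sec:safe} and that its margin is optimal in Section~\ref{sec:opt}. We then turn to progression-free time in Sections~\ref{sec:price} and~\ref{sec:zero}. The proofs are in Appendix~\ref{app:three}.

\subsection{Robustness for Every Patient and Every Shift}\label{sec:safe}

Continuous treatment is trivially robust, so a useful guarantee must also bound the margin. Fix $v_0>0$. Let $\tau_c\le G$ be the largest time such that, on $[\tau_0,\tau_c]$, we have $\dot z\ge v_0$ during breaks and $\dot z\le-v_0$ under treatment. This is the period in which the tumor can be controlled. If no dose precedes $G$, we set $\tau_0=\tau_c=G$.

\begin{theorem}\label{thm:safe}
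Suppose Assumption~\ref{ass:risk} holds. For every patient $c$ and all small $h$, the following hold.
\begin{enumerate}
\item[(a)] We have $\pi_h\in\Pi_\Lambda(c)$. This remains true if $\pi_h$ switches to continuous treatment at any history-dependent visit.
\item[(b)] Under $\pi_h$ and every shift, $\EE\int_{\tau_0}^{\tau_c}\Delta\,d\tau\le CM$.
\item[(c)] Suppose $x=(S,R)$ and that, on $\{B\le\bar B\}$, the rate $g_R$ is independent of $a$, $\partial_Sg_R\le0$, $\partial_Rg_S(\cdot,0)\le0$, and $g_S(\cdot,1)\le g_S(\cdot,0)$. Let $R^u$ be the resistant population under a schedule $u$ facing the same realized shift. Then, under $\pi_h$ and every shift,
\[
\EE\Big[\sup\log\frac{R(\tau)}{R^u(\tau)}\Big]\le CM,
\]
where the supremum is over $\tau\le\tau_c$ and all schedules $u$ without progression before $\tau$.
\end{enumerate}
\end{theorem}

The competitor in part (c) may know the patient and the entire shift in advance. As long as the tumor can be controlled, this knowledge lowers the resistant population by a relative amount of order at most $M$.

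\subsection{Optimality of the Margin}\label{sec:opt}

Let $x^*$ denote \emph{ideal containment} in the nominal model. It is untreated until the first time $\tau_1$ at which $B=\bar B$. It then follows the averaged rates $(1-u^*)g(\cdot,0)+u^*g(\cdot,1)$, where the fraction of treated time $u^*=f_0/(f_0-f_1)$ keeps $B=\bar B$. We call $[\tau_1,\tau_2]\subset[0,T]$ a \emph{containment phase} if $f_0>0$ and $f_1+\rho<0$ along $x^*$ on this interval. We write
\[
v(\tau)=f_0(x^*(\tau)),\qquad D(\tau)=D_{\lfloor\tau/h\rfloor}\big(v(\tau)\big).
\]

\begin{theorem}\label{thm:margin}
Suppose Assumption~\ref{ass:risk} holds, and let $[\tau_1,\tau_2]$ be a containment phase of a patient $c$ with any number of cell types. In the nominal model, the following hold.
\begin{enumerate}
\item[(a)] For any choice of a policy in $\Pi_\Lambda(c)$ for each $h$, any $e_h\to0$, and any $\tau\in(\tau_1,\tau_2)$,
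\[
\EE\Big[\big(D(\tau)-\Delta(\tau)\big)_+\,\II\big\{G>\tau,\ |x(\tau)-x^*(\tau)|\le e_h\big\}\Big]=o(M).
\]
\item[(b)] Under $\pi_h$, there is $e_h\to0$ such that $G\ge\tau_2$ and $\sup_{[0,\tau_2]}|x-x^*|\le e_h$ with probability $1-O(h)$. Moreover,
\[
\EE\int_{\tau_1}^{\tau_2}|\Delta(\tau)-D(\tau)|\,d\tau=o(M).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:margin} compares policies under the same realization of the errors, so it gives a form of Pareto dominance. Any robust policy that approaches ideal containment keeps a margin at least as large as that of $\pi_h$, up to an error of $o(M)$ on average. This holds for each patient separately.

\subsection{The Exact Price in Progression-Free Time}\label{sec:price}

We now let $x=(S,R)$. Since the dose is bounded, the best schedule leaves the threshold and treats continuously before control is lost. The next definition collects the conditions we use to analyze it.

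\begin{definition}\label{def:regular}
A patient is \emph{regular} if the following hold.
\begin{enumerate}
\item[(i)] The rate $g_R$ is independent of $a$. On $\cK=\{S\ge0,\ R\ge R(0),\ B\le\bar B\}$, we have $g_R>0$, $\partial_Sg_R<0$, $g_S(\cdot,1)\le g_S(\cdot,0)$, and $f_0>0$.
\item[(ii)] There is $R_s>R^*(\tau_1)$ such that, on the edge $B=\bar B$ of $\cK$, we have $f_1<0$ for $R<R_s$ and $f_1>0$ for $R>R_s$. Let $\tau_s$ be the time at which $R^*=R_s$.
\item[(iii)] For $\tau\in[0,\tau_s]$, let $H(\tau)$ be the time at which $z$ first exceeds $\theta$ if $x^*$ is followed until $\tau$ and treatment is continuous afterwards. Let $G^*=\max H$, with smallest maximizer $\tau^*$. Then $G^*<T$, $\tau^*>\tau_1$, and $[\tau_1,\tau^*]$ is a containment phase.
\end{enumerate}
\end{definition}

Lemma~\ref{lem:ideal} shows that the maximum exists and that no schedule exceeds $G^*$ in the nominal model.

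\begin{theorem}\label{thm:price}
Suppose Assumption~\ref{ass:risk} holds and $c$ is regular. In the nominal model,
\begin{equation}\label{eq:price}
G^*-\sup_{\pi\in\Pi_\Lambda(c)}\EE^\pi[G]\ \sim\ \int_{\tau_1}^{\tau^*}\omega(\tau)\,m\big(v(\tau)\big)\,d\tau,\qquad
\omega(\tau):=-\bar B\,\frac{\partial_Sg_R}{g_R}\big(x^*(\tau)\big).
\end{equation}
The policy that follows $\pi_h$ and treats continuously from the first visit after $\tau^*$ has the same asymptotic loss.
\end{theorem}

We note three consequences. First, the price depends on the shape of the error distribution. With Gaussian errors, it is asymptotic to $(6\sigma^2\rho h\Lambda)^{1/3}\int\omega$. With the uniform errors of \cite{xie}, it has the smaller order $\sqrt h$, and is close to $\sqrt{\pi\varepsilon\rho h}\int\omega$ when $\rho$ is small relative to $v$. Second, either uncertainty alone is much cheaper. The loss is $O(h)$ if the measurements are exact, and also if the patient is known and robustness is not required, as noted after the proof.

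Third, for uniform errors the price does not depend on $\Lambda$. If a family of policies saves a fixed fraction of it, then its worst-case probability of premature progression stays bounded away from zero. Otherwise, a subsequence would be robust for some slowly diverging $\Lambda$, which contradicts \eqref{eq:price}.

\subsection{Optimality without Training Patients}\label{sec:zero}

It remains to learn $\tau^*$. We do so in the abiraterone model of \cite{zhang,xie},
\begin{equation}\label{eq:lv}
g_S=\beta\gamma_S\Big(1-\frac{S+R}{\kappa(1-\lambda a)}\Big),\qquad g_R=\beta\gamma_R\Big(1-\frac{\alpha S+R}{\kappa}\Big).
\end{equation}
The context $c=(S(0),R(0),\alpha,\beta)$ is hidden. The constants $\kappa>0$, $\lambda\in(0,1)$, and $0<\gamma_R<2\gamma_S$ are known, and the values fitted in \cite{zhang} satisfy these inequalities. Here $\omega=\alpha\bar B/(\kappa-\alpha S^*-R^*)$.

\begin{theorem}\label{thm:zero}
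Suppose Assumption~\ref{ass:risk} holds. Let $\cC$ be a compact set of regular contexts of \eqref{eq:lv}, all with $\alpha\ge1$ and $\tau^*-\tau_1\ge2t_0$ for some $t_0>0$. There are policies $\hat\pi_h$, which use $\cC$ and $t_0$ but no training patients, such that for every $c\in\cC$ we have $\hat\pi_h\in\Pi_\Lambda(c)$ for small $h$ and, in the nominal model,
\[
G^*-\EE^{\hat\pi_h}[G]\ \sim\ G^*-\sup_{\pi\in\Pi_\Lambda(c)}\EE^\pi[G].
\]
\end{theorem}

Thus even exact knowledge of the patient does not improve the leading constant of the loss. For examples of regular contexts, take $\alpha\ge1$ and $\kappa(1-\lambda)<\bar B<\kappa/\alpha$, then $R(0)$ small, and finally $T$ large and $\rho$ small. We verify this at the end of Appendix~\ref{app:three}. If instead a containment phase extends to the horizon, Theorem~\ref{thm:margin} already gives $\EE^{\pi_h}[G]=T-O(h)$.

\section{Concluding Remarks}\label{sec:conclusion}

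Under frequent monitoring, the cost of robust containment is set by how long an acceleration of growth can hide in the measurement errors. We have computed this cost and attained it with a sequential test that needs no model of the tumor.

The results have several limitations. They are asymptotic, and the exponents in $\pi_h$ were chosen for the proof, so we make no numerical claim about monthly visits. They require independent errors, whereas PSA errors may be correlated in time \cite{browning}. For errors that are not uniform, the sharp constant at polynomially small risk remains open. Finally, Theorem~\ref{thm:price} optimizes nominal performance subject to safety under all shifts. It does not compute the value of the max-min game of \cite{xie}, in which a different final switch may be preferable.

\begin{thebibliography}{99}
\bibitem{alvarez} F.~E. Alvarez and Y. Viossat. Tumor containment for Norton--Simon models. Preprint hal-03869114, 2022.
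\bibitem{bertsekas} D.~P. Bertsekas and I.~B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. \emph{IEEE Transactions on Automatic Control}, 16, 1971.
\bibitem{browning} A.~P. Browning, R.~M. Crossley, R.~J. Murphy, H. Byrne, and S. Hamis. Adaptive therapy under parametric, structural, and measurement uncertainty. arXiv:2608.18387, 2026.
\bibitem{dean} S. Dean, A. Taylor, R. Cosner, B. Recht, and A. Ames. Guaranteeing safety of learned perception modules via measurement-robust control barrier functions. \emph{Conference on Robot Learning}, 2020.
\bibitem{dumbgen} L. D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9, 2003.
\bibitem{gallagher} K. Gallagher et al. Deriving optimal treatment timing for adaptive therapy: matching the model to the tumor dynamics. 2025.
\bibitem{gatenby} R.~A. Gatenby, A.~S. Silva, R.~J. Gillies, and B.~R. Frieden. Adaptive therapy. \emph{Cancer Research}, 69, 2009.
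\bibitem{hansen} E. Hansen, R.~J. Woods, and A.~F. Read. How to use a chemotherapeutic agent when resistance to it threatens the patient. \emph{PLoS Biology}, 15, 2017.
\bibitem{jirak} M. Jirak, A. Meister, and M. Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Annals of Statistics}, 42, 2014.
\bibitem{lai} T.~L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
\bibitem{lorden} G. Lorden. Procedures for reacting to a change in distribution. \emph{Annals of Mathematical Statistics}, 42, 1971.
\bibitem{martin} R.~B. Martin, M.~E. Fisher, R.~F. Minchin, and K.~L. Teo. Optimal control of tumor size used to maximize survival time when cells are resistant to chemotherapy. \emph{Mathematical Biosciences}, 110, 1992.
\bibitem{utkin} V.~I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.
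\bibitem{viossat} Y. Viossat and R. Noble. A theoretical analysis of tumour containment. \emph{Nature Ecology and Evolution}, 5, 2021.
\bibitem{xie} C. Xie, X. Wang, Y. Ding, H. Wang, and Y. Li. Robust reinforcement learning for dynamic treatment regimes under model and measurement uncertainty. arXiv:2610.22336, 2026.
\bibitem{zhang} J. Zhang, J. Cunningham, J. Brown, and R. Gatenby. Evolution-based mathematical models significantly prolong response to abiraterone in metastatic castrate-resistant prostate cancer and identify strategies to further improve outcomes. \emph{eLife}, 11, 2022.
\end{thebibliography}

\appendix

\section{Supplementary Proofs for Section~\ref{sec:formulation}}\label{app:two}

Throughout the appendices, Assumption~\ref{ass:risk} holds, $h$ is small, and $N=\EE[n_0]$. We begin with the properties of the quantities in \eqref{eq:D}.

\begin{lemma}\label{lem:noise}
\begin{enumerate}
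\item[(i)] For all $\gamma\ge1$ and $r>0$, we have $L_{j,l}(\gamma r)\ge\gamma L_{j,l}(r)$.
\item[(ii)] We have $C^{-1}h^{-1/2}\le N\le Ch^{-2/3}\Lambda^{1/3}$, and $\PP(n_0>j\lceil2N\rceil)\le2^{-j}$ for integers $j\ge0$.
\item[(iii)] We have $M\le m(v)\le M(\chi+1)/(\chi-1)$. For $v,v'$ in a compact subset of $(0,\infty)$,
\[
\EE[D_0(v)^2]\le CM^2,\qquad |m(v)-m(v')|\le CM|v-v'|.
\]
The supremum in $D_k(v)$ is almost surely attained, and any maximizer $i$ satisfies
\begin{equation}\label{eq:argmax}
h(i+n_{k-i})\le CD_k(v/2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi(\delta,\cdot)$ is convex and vanishes at zero, which gives (i).

For (ii), independence over disjoint windows gives $\PP(n_0>jn)\le\PP(n_0>n)^j$. By Plancherel's identity for $\sqrt p$, we have $\int\sqrt{p(y)p(y-t)}\,dy\le1-t^2/C$ for $|t|\le1$. If $\rho hn\le1$, it follows that
\[
\PP(n_0>n)\le\PP\big(L_{0,n}(\rho)<\Lambda\big)\le e^{\Lambda/2}\,\EE\big[e^{-L_{0,n}(\rho)/2}\big]\le\exp\big(\Lambda/2-h^2n^3/C\big).
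\]
This is at most $1/2$ for some $n\le Ch^{-2/3}\Lambda^{1/3}$, and then $N\le2n$. The tail bound follows from Markov's inequality at $n=\lceil2N\rceil$.

For the lower bound on $N$, let $t=\rho hn$. By convexity, every block in $(-n,0]$ has $L_{j,l}(\rho)\le\sum_{-n<i\le0}\psi(\delta_i,t)_+$. Since $\Lambda\ge1$,
\[
\PP(n_0\le n)\le n\,\EE\min\{1,\psi(\delta_0,t)_+\}\overset{(a)}{\le}2n\int\big(p(y)-p(y-t)\big)_+dy\overset{(b)}{\le}2\rho hn^2\|p\|_\infty.
\]
Here (a) uses $\min\{1,s\}\le2(1-e^{-s})$ for $s\ge0$, and (b) uses that $p$ is unimodal. Taking $n$ to be a small multiple of $h^{-1/2}$ proves (ii).

For (iii), the term $i=0$ gives $m(v)\ge M$. Suppose $D_0(v)>t>0$, and put $r=t/(vh)$. Then $n_{-i}>(\chi^2-1)(i+r)$ for some $i\ge0$. Choose $j\ge0$ with $\chi^jr\le i+r<\chi^{j+1}r$, and let $s_j=(\chi^{j+1}-1)r$. We have $i<s_j$ and $i+n_{-i}>s_{j+1}$. Since $i+n_{-i}$ is nondecreasing in $i$, this yields $n_{-\lfloor s_j\rfloor}>s_{j+1}-s_j$. By stationarity,
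\[
\PP\big(D_0(v)>t\big)\le\sum_{j\ge0}\PP\big(vhn_0>(\chi-1)\chi^{j+1}t\big).
\]
Integrating in $t$ gives $m(v)\le vhN/(\chi-1)^2=M(\chi+1)/(\chi-1)$. Integrating against $2t$ gives the second moment bound, since $\EE[n_0^2]\le CN^2$ by (ii). The Lipschitz bound holds because $m$ is convex, nonnegative, and locally bounded by $CM$.

Finally, $h(\rho n_{k-i}-vi)\le D_k(v/2)-hvi/2\to-\infty$ as $i\to\infty$, so a maximizer exists. It satisfies $\rho n_{k-i}\ge vi$, and hence $D_k(v/2)\ge h\rho n_{k-i}/2\ge hvi/2$. This is \eqref{eq:argmax}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:m}]
The general bounds are in Lemma~\ref{lem:noise}. For uniform errors, $L_{j,l}(\rho)=\infty$ if $\delta_i+\varepsilon\le\rho h(i-j)$ for some $i\in(j,l]$, and $L_{j,l}(\rho)=0$ otherwise. Hence $n_k$ does not depend on $\Lambda$, and
\[
N=\sum_{n\ge0}\prod_{i=1}^n\Big(1-\frac{\rho hi}{2\varepsilon}\Big)_+\sim\int_0^\infty e^{-\rho hs^2/(4\varepsilon)}\,ds=\sqrt{\frac{\pi\varepsilon}{\rho h}}
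\]
by dominated convergence.

For Gaussian errors, a block of length $n$ has a normal $L_{j,l}(\rho)$ with mean $\mu_n=\rho^2h^2\sum_{i\le n}i^2/(2\sigma^2)$ and variance $2\mu_n$. Let $n_*=(6\sigma^2\Lambda/(\rho h)^2)^{1/3}$ and fix $\gamma\in(0,1)$. A block of length $\lceil(1+\gamma)n_*\rceil$ fails to be conclusive with probability at most $e^{-\Lambda/C}$. A block of length at most $(1-\gamma)n_*$ is conclusive with probability at most $e^{-\Lambda/C}$. Since $\Lambda/\ell\to\infty$, a union bound gives $\max_{0\le i\le1/h}|n_{-i}/n_*-1|\to0$ in probability. By \eqref{eq:argmax}, the maximizer in $D_0(v)$ is at most $1/h$ with probability tending to one. Thus $n_0/n_*$ and $D_0(v)/(\rho hn_*)$ tend to one in probability. Both are bounded in $L^2$ by Lemma~\ref{lem:noise}, so their means tend to one.
\end{proof}

\section{Supplementary Proofs for Section~\ref{sec:results}}\label{app:three}

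Since $g$ has compact support, under every shift we have $|\dot z|\le C$, and the functions $x(\tau)$ and $f_a(x(\tau))$ are $C$-Lipschitz on the horizon. Let
\[
\bar n=\lceil2N\rceil\lceil4\ell\rceil,\qquad\bar\Delta=3\ell h\bar n,\qquad\text{so that}\qquad\bar\Delta=O(\ell^2M)=o(h^{0.3}).
\]
We use three events that depend only on the errors, with indices ranging over the visits within the horizon:
\begin{itemize}
\item $\Omega_1$: every expression \eqref{eq:slope} with $\delta$ in place of $y$ has absolute value at most $1/(2\ell)$.
\item $\Omega_2$: $\sum_{i=j+1}^l\varphi_{\hat\rho h(i-j)}(\delta_i)<\hat\Lambda$ for all $0\le j<l$.
\item $\Omega_3$: $n_k\le\bar n$ for all $k$.
\end{itemize}
Their intersection is $\Omega$. On $[kh,(k+1)h)$, we call $b_k(a_k)-\dot z$ the \emph{slack}. We first show that $U_k$ is a valid and accurate bound.

\begin{lemma}\label{lem:ucb}
We have $\PP((\Omega_1\cap\Omega_2)^c)\le Che^{-\Lambda}$ and $\PP(\Omega^c)\le Ch$. On $\Omega_1\cap\Omega_2$, the following hold under every shift.
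\begin{enumerate}
\item[(i)] The slack lies in $[0,2\ell]$. If $b_k(a_k)$ is computed from a run, the slack is at most $2\rho+2/\ell$, and at most $\rho+2/\ell$ in the nominal model.
\item[(ii)] We have $z_k\le U_k$.
\item[(iii)] If $s\ge\hat\rho$ bounds the slack on $[(k-n_k)_+h,kh)$, then $U_k\le z_k+shn_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Log-concave errors have exponential tails. By Bernstein's inequality, each condition in $\Omega_1$ fails with probability at most $2\exp(-\nu^3h^2/(C\ell^2))$, and $\nu^3h^2\ge h^{-0.1}$. For fixed $j$, the products $\prod_{i=j+1}^lp(\delta_i+\hat\rho h(i-j))/p(\delta_i)$ form a nonnegative supermartingale in $l$. By Ville's inequality, they reach $e^{\hat\Lambda}$ with probability at most $h^2e^{-\Lambda}$. Also, $\PP(n_k>\bar n)\le2^{-4\ell}\le h^2$. Union bounds over $O(1/h)$ indices give the two probability estimates.

On $\Omega_1$, the slope of a run of $a$ is within $1/(2\ell)$ of a weighted average of $\dot z$ over that run. Between the run and the current interval, $f_a(x)$ changes by at most $Ch^{0.04}\le1/(2\ell)$ and $\bar w$ changes by at most $\rho$. By \eqref{eq:z}, the slope is within $\rho+1/\ell$ of the current $\dot z$, and within $1/\ell$ if $w=0$. Together with $|\dot z|\le C<\ell$, this proves (i).

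By (i), the sequence $\zeta_k=z_k-A_k$ is nonincreasing, and $\zeta_0=0$. If $\xi\le\zeta_l$, then $y_i-A_i-\xi\ge\delta_i$ for $i\le l$. Since $\varphi_t$ is nonincreasing, $\Omega_2$ gives $\xi_{j,l}\ge\zeta_l\ge\zeta_k$ whenever $l\le k$. This proves (ii).

If $n_k>k$, then $U_k\le A_k\le z_k+shk$, which gives (iii). Otherwise, let $j=k-n_k\ge0$, take a conclusive block $(j,l]$ with $l\le k$, and put $\xi=\zeta_k+sh(k-j)$. For $j<i\le l$, we have $\zeta_i-\zeta_k\le sh(k-i)$, and hence $y_i-A_i-\xi\le\delta_i-\hat\rho h(i-j)$. Therefore
\[
\sum_{i=j+1}^l\varphi_{\hat\rho h(i-j)}(y_i-A_i-\xi)\overset{(a)}{\ge}L_{j,l}(\hat\rho)\overset{(b)}{\ge}\hat\Lambda.
\]
Here (a) uses $\varphi_t(\delta-t)=\psi(\delta,t)$. Step (b) uses Lemma~\ref{lem:noise}(i), or $L_{j,l}(\rho)=\infty$ in the uniform case. Thus $U_k\le A_k+\xi=z_k+shn_k$.
\end{proof}

We next bound the margin of $\pi_h$ while the tumor can be controlled.

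\begin{lemma}\label{lem:track}
On $\Omega$, under every shift, we have $\Delta\le Ch^{0.29}$ on $[\tau_0,\tau_c)$, and $\Delta\le\bar\Delta$ at the start of each cycle in this interval. For all $\tau\in[\tau_0,\tau_c)$ outside a set on which $\int\Delta\le Ch^{0.54}$, we have $\Delta(\tau)\le\bar\Delta$ and
\begin{equation}\label{eq:track}
\Delta(\tau)\le\frac s\rho\,D_{\lfloor\tau/h\rfloor}\Big(\frac{\rho v'}{s}\Big)+2\ell h.
\end{equation}
One may take $s=3\rho$ and $v'=v_0$. In the nominal model, one may take $s=\max\{\hat\rho,\rho+2/\ell\}$ and $v'=f_0(x(\tau))-C\bar\Delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ucb}(iii) with $s=2\ell$, the condition $U_k+\ell h\ge\theta$ implies $\Delta(kh)\le2\ell h\bar n+\ell h$. Hence $\Delta(\tau_0)\le\bar\Delta$, and $\Delta\le\bar\Delta$ throughout every unscheduled interval of treatment.

Suppose that a cycle starts with $\Delta\le\bar\Delta$, and consider its part before $\tau_c$. The scheduled doses contain a run, since $2\nu h=O(h^{0.3})$. They raise $\Delta$ to a value between $v_0h^{0.29}$ and $Ch^{0.29}$. The policy then takes a break at least until $\Delta\le\bar\Delta$. This takes a time between $C^{-1}h^{0.29}$ and $Ch^{0.29}$, so the break also contains a run. Afterwards, $\Delta\le\bar\Delta$ until the cycle ends, because breaks lower $\Delta$. By induction, there is $C_1$ such that, from time $C_1h^{0.29}$ after the start of each cycle until its end, $\Delta\le\bar\Delta$ and both rate bounds are computed from runs.

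We exclude the first $(C_1+1)h^{0.29}$ units of time of each cycle. There are $O(h^{-0.04})$ cycles, so the excluded set has $\int\Delta\le Ch^{0.58-0.04}$.

Let $\tau$ be outside this set and $k=\lfloor\tau/h\rfloor$. Let $k-i$ be the last treated visit before $k$. A break lowers $\Delta$ at rate at least $v_0$, so $ih\le C\bar\Delta$. Thus $(i+\bar n)h=o(h^{0.29})$. The dose at $k-i$ is therefore unscheduled, and $s$ bounds the slack over the preceding $\bar n$ intervals. Lemma~\ref{lem:ucb}(iii) gives $\Delta((k-i)h)\le shn_{k-i}+\ell h$. During the following breaks, $\dot z\ge v'$. Hence $\Delta(\tau)\le h(sn_{k-i}-v'i)+2\ell h$, which implies \eqref{eq:track}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
On $\Omega_1\cap\Omega_2$, a break at visit $k$ implies $z_k+\ell h<\theta$. Since $|\dot z|<\ell$, no progression occurs during the break. A switch to continuous treatment creates no further breaks. This proves (a).

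For (b), integrate \eqref{eq:track} on $\Omega$ and use $\Delta\le C$ on $\Omega^c$. The expectation is at most $3Tm(v_0/3)+O(h^{0.54})\le CM$.

For (c), the tumor is untreated until $\tau_0$. The comparison principle for planar competitive systems gives $S\ge S^u$ and $R\le R^u$ up to that time. Afterwards, $S^u\le\bar B-R^u$ implies
\[
\frac{d}{d\tau}\log\frac R{R^u}\le g_R(S,R)-g_R(\bar B-R^u,R^u)\le C\Big(\Delta+\Big|\log\frac R{R^u}\Big|\Big).
\]
Gronwall's inequality bounds the positive part of $\log(R/R^u)$ by $C\int_{\tau_0}^{\tau_c}\Delta$, uniformly in $u$. Part (c) now follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}(a)]
Let $k=\lfloor\tau/h\rfloor$ and $v=v(\tau)$, and let $\cE$ be the event in the statement. Fix $W>1$, and put
\[
\gamma=W^{-2},\qquad\rho'=(1-\gamma)\rho,\qquad J=\lceil\gamma N\rceil.
\]
Consider the grid of visits $k,k-J,k-2J,\ldots$ lying in $[k-WN-J,k]$. Its size is bounded in terms of $W$, and it spans a time $O(WM)=o(1)$.

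We first construct one shift for each grid point $j$. Let $x$ denote the nominal trajectory driven by the actions taken, and set
\[
x'(t)=e^{\rho'(t-jh)}x(t),\qquad w_i(t)=\rho'+g_i(x(t),a(t))-g_i(x'(t),a(t)),\qquad jh\le t\le kh,
\]
with $w=0$ at other times. For small $h$, all values of $w$ lie in $[0,\rho]$, so $w$ is a shift. Under it, the solution of \eqref{eq:ode} equals $x$ before $jh$ and $x'$ on $[jh,kh]$. Let $\PP_j$ be the resulting law of the observations and the random seed of the policy.

For grid points $j<l$, let $E_{j,l}$ be the event that the actions produce a nominal trajectory with
\[
z<\theta\ \text{ on }[0,lh],\qquad f_1(x)+\rho<0\ \text{ on }[jh,lh],\qquad\Delta(lh)\le\rho'h(l-j).
\]
On this event, $x'$ first reaches the threshold in $(jh,lh]$. Its log-burden has derivative $f_a(x)+\rho'$, which is negative under treatment. The progression is therefore premature, and robustness gives $\PP_j(E_{j,l})\le e^{-\Lambda}$.

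Given the seed and the earlier observations, $y_i$ has density $p(y-z_i)$ in the nominal model and $p(y-z_i-\rho'h(i-j)_+)$ under $\PP_j$. The likelihood ratio up to visit $l$ is thus $\exp(L_{j,l}(\rho'))$, and
\[
\PP\big(E_{j,l},\ L_{j,l}(\rho)<\Lambda\big)\overset{(a)}{\le}\PP\big(E_{j,l},\ L_{j,l}(\rho')<(1-\gamma)\Lambda\big)\le e^{(1-\gamma)\Lambda}\,\PP_j(E_{j,l})\le e^{-\gamma\Lambda},
\]
where (a) uses Lemma~\ref{lem:noise}(i). Let $F$ be the union over grid pairs of the events on the left. Then $\PP(F)\to0$.

Let $i$ be the smallest maximizer in $D_k(v)$, and put $n=n_{k-i}$. Suppose that $\cE\setminus F$ occurs and $i+n\le WN$. Choose grid points $j\in(k-i-n,k-i-n+J]$ and $l\in(k-i-J,k-i]$, where $j$ is needed only if $n\ge2J$. In that case $j<l$, and $(j,l]$ is not conclusive by the minimality of $n$. The first two conditions of $E_{j,l}$ hold on $\cE$, so the third must fail. Consequently,
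\[
\Delta(lh)\ge\rho'h(n-2J).
\]
This also holds when $n<2J$, since $\Delta(lh)>0$. On $\cE$, we have $\dot z\le v+o(1)$ on $[lh,\tau]$. Hence
\[
\Delta(\tau)\ge\rho'h(n-2J)-(v+o(1))h(i+J+1)\ge D_k(v)-\big(C/W+o(1)\big)M,
\]
with $C$ independent of $W$.

It remains to bound the discarded events. By Lemma~\ref{lem:noise}(iii) and $D_k(v)\le D_k(v/2)$,
\[
\EE\big[D_k(v)\II\{i+n>WN\}\big]\le\frac{C\,\EE[D_k(v/2)^2]}{WM}\le\frac{CM}W,\qquad
\EE\big[D_k(v)\II_F\big]\le CM\sqrt{\PP(F)}=o(M).
\]
The expectation in the statement is therefore at most $(C/W+o(1))M$. Letting $W\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}(b)]
Choose $v_0>0$ and a compact neighborhood $\cN$ of $x^*([\tau_1,\tau_2])$ on which $f_0\ge v_0$ and $f_1\le-v_0$. We work on $\Omega$. Before $\tau_0$, we have $x=x^*$. Since progression is not premature, $\tau_0<\tau_1$. Since $\Delta(\tau_0)\le\bar\Delta$ and $v(\tau_1)>0$,
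\begin{equation}\label{eq:entry}
0<\tau_1-\tau_0\le C\bar\Delta.
\end{equation}
Let $\tau_e$ be the first exit time from $\cN$ after $\tau_0$, truncated at $\tau_2$. Neither action causes progression up to $\tau_e$, so Lemma~\ref{lem:track} gives $0<\Delta\le Ch^{0.29}$ on $[\tau_0,\tau_e]$.

We now use the equivalent control argument of \cite{utkin}. Take any sequence $h\to0$ and any outcomes in $\Omega$. Along a subsequence, $\tau_e$ converges, the trajectories converge uniformly, and the actions converge weakly to a function $u$ with values in $[0,1]$. The limit solves the averaged dynamics with dose $u$, and has $z=\theta$ between $\tau_1$ and $\lim\tau_e$. This forces $u=f_0/(f_0-f_1)$ there, so the limit is $x^*$. Since $x^*$ stays in the interior of $\cN$, eventually $\tau_e=\tau_2$. Thus $G\ge\tau_2$ and $\sup_{[0,\tau_2]}|x-x^*|\to0$, uniformly on $\Omega$.

By \eqref{eq:track}, there is a deterministic $e'_h\to0$ such that, on $\Omega$ and outside the excluded set,
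\[
\Delta(\tau)\le(1+e'_h)\,D_{\lfloor\tau/h\rfloor}\big(v(\tau)-e'_h\big)+2\ell h.
\]
The right side is at least $D(\tau)$, and by Lemma~\ref{lem:noise}(iii) its mean is $m(v(\tau))+o(M)$, uniformly in $\tau$. The excluded set and $\Omega^c$ contribute $O(h^{0.54})=o(M)$. Hence $\EE\int(\Delta-D)_+=o(M)$. Conversely, $\EE\int(D-\Delta)_+=o(M)$ follows from part (a), the bound $\EE[D(\tau)\II_{\Omega^c}]\le CM\sqrt h$, and dominated convergence.
\end{proof}

To pass from margins to progression-free time, we use $\eta=\log R$ as the clock, as in \cite{alvarez}. Write $q(z,\eta)$ for $g_R$ in the coordinates $(z,\eta)$. On $\cK$, we have $q\ge C^{-1}$ and $\partial_zq\le-C^{-1}$. A nominal trajectory is then a curve $z(\eta)$ with $dz/d\eta=f_a/q$ and $d\tau=d\eta/q$. Let $Z(\eta)$ be the curve of ideal containment, extended by $\theta$, and put
\[
\eta^*=\log R^*,\qquad\eta_s=\log R_s,\qquad
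\mathcal L(\eta')=\int_{\eta(0)}^{\eta'}\Big(\frac1{q(Z(\eta),\eta)}-\frac1{q(z(\eta),\eta)}\Big)d\eta.
\]
Thus $\mathcal L(\eta')$ is the time lost before $\eta$ reaches $\eta'$.

\begin{lemma}\label{lem:ideal}
Suppose conditions (i) and (ii) of Definition~\ref{def:regular} hold.
\begin{enumerate}
\item[(i)] The function $H$ is finite and upper semicontinuous. For $\tau\in(\tau_1,\tau_s)$, the treated trajectory returns to the threshold transversally, and $H$ is $C^2$ there. The point $\tau_s$ is not a maximizer of $H$.
\item[(ii)] Every nominal trajectory has $z\le Z$ until progression, and $G\le H(\tau)-\mathcal L(\eta^*(\tau))$ for some $\tau\in[0,\tau_s]$. In particular, $G\le G^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $R$ grows at a positive rate, no trajectory stays in $\cK$ forever, so $H$ is finite. The first time that $z$ exceeds $\theta$ is upper semicontinuous in the initial data, by continuity of the flow.

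For $\tau\in(\tau_1,\tau_s]$, let $Y$ be the treated curve from $(\theta,\eta^*(\tau))$, and let $e=\theta-Y$. Then
\[
e'(\eta)=-(f_1/q)(\theta,\eta)+O(|e(\eta)|).
\]
For $\tau=\tau_s$, this shows that $Y$ exceeds $\theta$ at once, so $H(\tau_s)=\tau_s$. For $\tau<\tau_s$, the function $e$ becomes positive and satisfies $e'\ge-Ce$ up to $\eta_s$. Thus $e(\eta_s)>0$, and $Y$ returns to the threshold beyond $\eta_s$, where $f_1>0$. The implicit function theorem shows that $H$ is $C^2$. Moreover, $e\le Ce(\eta_s)$ on $[\eta^*(\tau),\eta_s]$, while the return from $\eta_s$ takes time at least $e(\eta_s)/C$. Hence
\[
H(\tau)-H(\tau_s)\ge e(\eta_s)\big(C^{-1}-C(\tau_s-\tau)\big),
\]
which is positive for $\tau$ close to $\tau_s$. This proves (i).

For (ii), extend the schedule beyond $T$ if necessary. Since $f_1\le f_0$, scalar comparison gives $z\le Z$. Let progression occur at $\eta_f$. If $\eta_f\le\eta_s$, choose $\tau$ with $\eta^*(\tau)=\eta_f$. Then $G\le\tau-\mathcal L(\eta_f)$ and $\tau\le H(\tau)$.

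If $\eta_f>\eta_s$, follow the treated curve $Y$ backward from $(\theta,\eta_f)$. It starts below $Z$, and comparison gives $z\le Y$. Since $z=Z$ at $\eta(0)$, the curve $Y$ meets $Z$ at a largest point $\eta'<\eta_f$. We have $\eta'\le\eta_s$, because beyond $\eta_s$ a treated curve cannot leave the threshold downward. For $\tau$ with $\eta^*(\tau)=\eta'$,
\[
G\le\tau-\mathcal L(\eta')+\int_{\eta'}^{\eta_f}\frac{d\eta}{q(Y(\eta),\eta)}=H(\tau)-\mathcal L(\eta').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The integral in \eqref{eq:price} has order $M$ by Proposition~\ref{prop:m}.

We first bound from below the loss of an arbitrary sequence of robust policies. Fix $\tau_1<\tau'<\tau''<\tau^*$, and let $\cE=\{G^*-G\le\sqrt M\}$. We have $\max_{[0,\tau'']}H<G^*$. On $\cE$, the time $\tau$ in Lemma~\ref{lem:ideal}(ii) therefore exceeds $\tau''$, and $\mathcal L(\eta^*(\tau''))\le\sqrt M$.

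The integrand of $\mathcal L$ is at least $(Z-z)/C$, and $Z-z$ is Lipschitz. Thus $Z-z\le CM^{1/4}$ up to $\eta^*(\tau'')$, and each such level of $\eta$ is reached at most $\sqrt M$ earlier than under $x^*$. It follows that $G>\tau'$ and $\sup_{[0,\tau']}|x-x^*|\le CM^{1/4}$ on $\cE$. Changing variables in $\mathcal L$ gives, on $\cE$,
\[
G^*-G\ge\int_{\tau_1}^{\tau'}\Big(\frac{q(z,\eta)}{q(\theta,\eta)}-1\Big)d\tau\ge(1-o(1))\int_{\tau_1}^{\tau'}\omega\Delta\,d\tau.
\]
Let $\Psi=\int_{\tau_1}^{\tau'}\omega D\,d\tau$. Then
\begin{align*}
\EE[G^*-G]&\overset{(a)}{\ge}\EE[\Psi\II_\cE]+\sqrt M\,\PP(\cE^c)-o(M)\\
&\ge\EE\min\{\Psi,\sqrt M\}-o(M)\overset{(b)}{\ge}\int_{\tau_1}^{\tau'}\omega\,m(v)\,d\tau-o(M).
\end{align*}
Here (a) uses Theorem~\ref{thm:margin}(a) and dominated convergence, and (b) uses $\EE(\Psi-\sqrt M)_+\le\EE[\Psi^2]/\sqrt M\le CM^{3/2}$. Letting $\tau'\uparrow\tau^*$ gives the lower bound.

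For the upper bound, we allow a switch at the first visit $\tau_w$ after a time $\hat\tau$ that tends to $\tau^*$ uniformly on $\Omega$. The resulting policy is robust by Theorem~\ref{thm:safe}(a). The containment phase extends slightly beyond $\tau^*$, since its conditions are open. On $\Omega$, Lemma~\ref{lem:track}, \eqref{eq:entry}, and Gronwall's inequality give
\begin{equation}\label{eq:close}
\int_{\tau_0}^{\tau_w}\Delta\,d\tau+\sup_{[0,\tau_w]}|\eta-\eta^*|\le C\bar\Delta,\qquad\Delta(\tau_w)\le Ch^{0.29}.
\end{equation}
Follow the treated curve backward from the state at $\tau_w$. Since $f_1<0$ near $x^*(\tau^*)$, it meets the threshold at $\eta^*(\tilde\tau)$ for some $\tilde\tau$ with $|\tilde\tau-\hat\tau|\le Ch^{0.29}$. This curve lies below $Z$ between $\eta^*(\tilde\tau)$ and $\eta(\tau_w)$, and agrees with the actual trajectory afterwards. Hence $G\ge H(\tilde\tau)-\mathcal L(\eta(\tau_w))$. In addition,
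\[
\mathcal L(\eta(\tau_w))\le\int_{\tau_0}^{\tau_w}\Big(\frac{q(z,\eta)}{q(\theta,\eta)}-1\Big)d\tau\le(1+o(1))\int_{\tau_1}^{\tau_w}\omega\Delta\,d\tau+C\bar\Delta h^{0.29}.
\]
By Theorem~\ref{thm:margin}(b) and $\PP(\Omega^c)\le Ch$, we obtain
\begin{equation}\label{eq:upper}
\EE[G^*-G]\le\EE\big[(G^*-H(\tilde\tau))\II_\Omega\big]+\int_{\tau_1}^{\tau^*}\omega\,m(v)\,d\tau+o(M).
\end{equation}
For $\hat\tau=\tau^*$, the first term is $O(h^{0.58})=o(M)$, because $H'(\tau^*)=0$.
\end{proof}

If $z$ is observed exactly, the rule that takes a break only when $\Delta(kh)>Ch$, for a large enough $C$, never causes premature progression and keeps $\Delta=O(h)$ after the first dose. With the switch at $\tau^*$, the computation above gives $G^*-G=O(h)$. For a known patient, the same schedule can be computed in advance. This justifies the second consequence stated after Theorem~\ref{thm:price}.

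For Theorem~\ref{thm:zero}, we show that the dose needed for containment identifies the patient. Let $Q_c(t)=\int_{\tau_1}^{\tau_1+t}u^*\,d\tau$ for $0\le t\le t_0$.

\begin{lemma}\label{lem:ident}
Under the conditions of Theorem~\ref{thm:zero}, for each $c\in\cC$ there is $C$ such that $|c-c'|\le C\|Q_c-Q_{c'}\|_\infty$ for all $c'\in\cC$. The same holds with the maximum taken over any sufficiently fine grid in $[0,t_0]$.
\end{lemma}

\begin{proof}
Let $\gamma_0=\gamma_R/\gamma_S\in(0,2)$ and
\[
\mu=\beta\gamma_S\Big(1-\frac{\bar B}\kappa\Big)>0,\qquad K=\beta\gamma_S\frac{\lambda\bar B}{(1-\lambda)\kappa}>0,\qquad\alpha'=\beta\gamma_R(\alpha-1)\frac{\bar B}\kappa\ge0.
\]
At time $t$ after $\tau_1$, the sensitive fraction $s=S^*/\bar B$ and the dose satisfy
\[
\dot s=-(1-s)(\gamma_0\mu-\alpha's),\qquad Ku^*=\mu-\dot s/s.
\]
Continue these equations, ignoring the constraint $u^*\le1$. Since $g_R>0$ on $\cK$, the fraction $s$ reaches zero at a finite time $t_\infty$. The function $u^*$ is analytic on $[0,t_\infty)$. Expanding $s$ in $r=t_\infty-t$ gives
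\begin{equation}\label{eq:laurent}
Ku^*=\frac1r+k_0+k_1r+O(r^2),\qquad k_0=\Big(1-\frac{\gamma_0}2\Big)\mu-\frac{\alpha'}2,\qquad k_1=\frac{\gamma_0^2\mu^2+10\gamma_0\mu\alpha'+\alpha'^2}{12},
\end{equation}
with a remainder that is jointly analytic in $r$ and the parameters.

By analytic continuation, $Q_c$ determines $t_\infty$, $K$, $k_0$, and $k_1$. Now $k_0$ increases in $\mu$ and decreases in $\alpha'$, while $k_1$ increases in both. Thus $(\mu,\alpha')\mapsto(k_0,k_1)$ is injective with nonsingular derivative. Next, $(\mu,K,\alpha')$ determines $(\bar B,\beta,\alpha)$ smoothly. Running the equation for $s$ backward from zero for time $t_\infty$ gives $x^*(\tau_1)$. Running the untreated dynamics backward until $B=e^{-\theta}\bar B$ gives $x(0)$, again smoothly since $f_0>0$. Hence $c\mapsto Q_c$ is injective on $\cC$.

Suppose that a directional derivative of $Q_c$ in $c$ vanishes on $[0,t_0]$. By analyticity, the corresponding derivative of $u^*$ vanishes on $[0,t_\infty)$. Differentiating \eqref{eq:laurent} and reading off the orders $r^{-2},r^{-1},1,r$ in turn, we find that the derivatives of $t_\infty,K,k_0,k_1$ vanish. By the smooth reconstruction above, the direction is zero. This gives the desired bound near $c$, and injectivity and compactness give it on the rest of $\cC$. The statement for grids follows since $Q_c-Q_{c'}$ has Lipschitz constant $O(|c-c'|)$.
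\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
The policy $\hat\pi_h$ follows $\pi_h$. At time $\tau_0+t_0$, it chooses $\hat c\in\cC$ to minimize
\[
\max_t\Big|\int_{\tau_0}^{\tau_0+t}a(\tau)\,d\tau-Q_{\hat c}(t)\Big|,
\]
where the maximum is over those $t\in[0,t_0]$ for which a cycle starts at $\tau_0+t$. It then chooses $\hat\tau$ to maximize $H_{\hat c}(\tau)-\ell^3M\tau$ over $[0,\tau_s(\hat c)]$, and treats continuously from the first visit after $\max\{\hat\tau,\tau_0+t_0\}$. It is robust by Theorem~\ref{thm:safe}(a).

We work on $\Omega$. On $[\tau_0,\tau_0+t_0]$, we have $\frac d{d\tau}\log S=\mu-Ka+O(\Delta)$, and the first estimate in \eqref{eq:close} holds. At the start of a cycle, $\Delta\le\bar\Delta$, and so $|S-S^*|\le C\bar\Delta$. Integrating and using \eqref{eq:entry}, we see that the true context has residual $O(\bar\Delta)$. Lemma~\ref{lem:ident} gives $|\hat c-c|\le C\bar\Delta$.

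The argument of Lemma~\ref{lem:ideal}(i) shows that $H_c(\tau)$ is jointly upper semicontinuous, and jointly analytic where $\tau_1(c)<\tau<\tau_s(c)$. The time $\tau_s(c)$ is continuous in $c$, since $Bf_1$ has a positive derivative in $R$ along the edge $B=\bar B$. As $H_{\hat c}(\hat\tau)\ge G^*-o(1)$, every limit point of $\hat\tau$ maximizes $H_c$, and so lies in $[\tau^*,\tau_s)$. The mixed derivatives of $H$ are bounded on the relevant compact interval. Hence the optimality of $\hat\tau$ yields
\begin{equation}\label{eq:plug}
0\le G^*-H_c(\hat\tau)\le\ell^3M(\tau^*-\hat\tau)+C\bar\Delta\,|\hat\tau-\tau^*|.
\end{equation}
Since $\bar\Delta=o(\ell^3M)$, this forces $\hat\tau\le\tau^*$. Therefore $\hat\tau\to\tau^*$ uniformly on $\Omega$, and in particular $\hat\tau>\tau_0+t_0$.

The function $H_c$ is analytic and not constant near its smallest maximizer. Thus $G^*-H_c(\hat\tau)\ge|\hat\tau-\tau^*|^j/C$ for some integer $j\ge2$. Together with \eqref{eq:plug}, this gives
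\[
G^*-H_c(\hat\tau)\le C(\ell^3M)^{j/(j-1)}=o(M).
\]
Moreover, $H'_{\hat c}(\hat\tau)=\ell^3M$, so $|H'_c(\hat\tau)|\le C\ell^3M$. For $|\tilde\tau-\hat\tau|\le Ch^{0.29}$, Taylor's formula now gives $G^*-H_c(\tilde\tau)=o(M)$. Substituting this into \eqref{eq:upper} and applying Theorem~\ref{thm:price} completes the proof.
\end{proof}

We finish by verifying the examples in Section~\ref{sec:zero}. If $\alpha\ge1$ and $\kappa(1-\lambda)<\bar B<\kappa/\alpha$, condition (i) of Definition~\ref{def:regular} is immediate. Along $B=\bar B$, the function $Bf_1$ is strictly increasing in $R$, negative at $R=0$, and positive at $R=\bar B$. This gives (ii) for small $R(0)$. Under continuous treatment, $S$ falls below any level above $\kappa(1-\lambda)$ in bounded time. Hence, as $R(0)\to0$,
\[
\max_{\tau\le\tau_1}H(\tau)\le\frac{(1+o(1))\log(1/R(0))}{\beta\gamma_R\big(1-\alpha(1-\lambda)\big)},\qquad
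H(\tau_s)\sim\frac{\log(1/R(0))}{\beta\gamma_R\big(1-\alpha\bar B/\kappa\big)}.
\]
The second quantity is larger, so $\tau^*>\tau_1$. Since $\tau^*<\tau_s$ by Lemma~\ref{lem:ideal}(i), condition (iii) holds for large $T$ and small $\rho$.

\end{document}
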